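\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The detection limit of rank tests for sparse regression with Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far rank-based global tests for high-dimensional regression, such as the maxsum tests of \citet{ZY}, can be improved.
We assume independent standard normal covariates, an error density of bounded variation, and at most $s=p^{\gamma+o(1)}$ nonzero coefficients with $\gamma<1/2$, and we find the required sample size with its exact constant.
If $s\log p\ge(1+\epsilon)n\log n$, no rank test has worst-case power asymptotically above its level, even without noise, and the constant $1$ is sharp.
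More generally, when the signal norm $\theta$ diverges, ranking the responses has the same effect on the detection limit as capping $\theta$ at $n$.
When $\theta$ is fixed, the limit is $n=c_*s\log p$, where $c_*$ is the smaller of a higher criticism constant and a mutual information constant. No test that is valid for all error densities does better.
A single distribution-free rank test, which is not computationally efficient, attains both limits.
For $\gamma>0$ we also find the exact constant of the maxsum tests. Its ratio to $c_*$ tends to infinity with $\theta$.

{\it Keywords}: Detection boundary; High dimensional data; Maxsum test; Mutual information; Rank-based test.
\end{abstract}

\section{Introduction}

In genetic association and gene expression studies, an analysis often begins by testing whether any of a large number of covariates affects the response.
Responses in such studies may contain gross outliers, and a common precaution is to replace them by their ranks.
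With few covariates, little is lost by doing so: \citet{Hajek} showed in the two-sample problem that ranks retain even the optimal Bahadur slope.
When the number $p$ of covariates far exceeds the sample size $n$, the ranks must also pay for a search through many candidate models, and it is less clear that they suffice.

Rank tests for this setting have mainly used Wilcoxon scores.
\citet{Feng2013} gave a sum-type test and \citet{XuZhou} gave two max-type tests.
\citet{ZY} studied the joint null distribution of these statistics and merged them by a Cauchy combination, so as to cover unknown sparsity and heavy tails together.
Their evidence on power is numerical.
It leaves open how many observations the maxsum tests need, how many the best rank test needs, and whether the ranking itself has a cost.

The known limits for detecting $s$ nonzero coefficients mostly concern tests that see the responses, with normal errors.
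For unknown variance, \citet{ITV} obtained the sharp boundary when $s\log p=o(n)$; see also \citet{ACP}.
The critical signal then tends to zero, and the constant is that of the sequence model \citep{Ingster,DJ}.
\citet{Verzelen} treated larger $s\log p$, up to constants in the exponent.
For binary coefficients and a sufficiently large signal-to-noise ratio, \citet{RXZ} proved a sharp threshold given by the capacity of the Gaussian channel.
At low noise, \citet{Bandeira} showed that the sequence-model constant is the threshold for low-degree polynomial tests.
Mutual information also governs support recovery and estimation under general noise \citep{SC,LBM}.

This paper finds the exact detection limit of rank tests for an isotropic Gaussian design, an error density of bounded variation, and $s=p^{\gamma+o(1)}$ with $\gamma<1/2$.
Our first result concerns diverging signals.
Rank tests cannot go beyond $s\log p=n\log n$ however small the noise is, although other tests can.
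Our second result concerns signals of fixed size, the range between those of \citet{ITV} and \citet{RXZ}.
The boundary has two branches, and a rank test attains both without knowing the sparsity, the signal size or the error density.
To our knowledge this boundary is new even for normal errors.
A boundary with two such branches was found for group testing by \citet{Coja}.
Our third result locates the maxsum tests on the same scale.
The lower bounds use the truncated second moment method, following \citet{Ingster}, \citet{RXZ} and \citet{Bandeira}.

Section~\ref{sec:main} constructs the optimal rank test and states the three theorems.
Section~\ref{sec:comp} compares the constants, and Section~\ref{sec:conc} concludes.
All proofs are in the Appendix.

\section{Detection Limits of Rank Tests}\label{sec:main}

Consider the model
\[
Y_i=\bm X_i^\top\bm\beta+\varepsilon_i,\qquad i=1,\ldots,n,
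\]
with i.i.d.\ errors independent of the $n\times p$ design matrix $\X$.
We test $H_0:\bm\beta=\bm0$ against
\[
H_1:\ \bm\beta=\theta\bm v,\qquad \bm v\in\mathcal V_s=\{\bm v\in\R^p:\|\bm v\|=1,\ \|\bm v\|_0\le s\}.
\]
The value $\theta=\infty$ stands for the noiseless model $\bm Y=\X\bm v$.
Let $\bm R=(R_1,\ldots,R_n)$ be the ranks of the responses.
A \emph{rank test} is any test, possibly randomized, that depends only on $(\X,\bm R)$.

We first recall the maxsum tests.
Let $\bm a$ be the unit vector with $a_i\propto R_i/(n+1)-1/2$, and put $\bm Z=\X^\top\bm a$.
The statistics of \citet{ZY} can be written as
\[
T_{RS}=\frac n{n+1}\,\frac{\sum_{i\ne k}a_ia_k\bm X_i^\top\bm X_k}{\sqrt{2\hat\tau}},\qquad
T_{RM1}=\max_j\frac{Z_j^2}{\hat\sigma_j^2},\qquad
T_{RM2}=\max_j\frac{(\hat{\mathbf\Omega}^\top\bm Z)_j^2}{\hat\omega_{jj}}.
\]
Here $\hat\sigma_j^2$ is the sample variance of column $j$, with divisor $n$.
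The quantities $\hat\tau$ and $\hat{\mathbf\Omega}=(\hat\omega_{jk})$ estimate $\mathrm{tr}(\mathbf\Sigma^2)$ and $\mathbf\Sigma^{-1}$, where $\mathbf\Sigma=\Cov(\bm X_i)$.
We sum over ordered pairs in $T_{RS}$, so that its null limit is standard normal.
The test RC1 rejects when the average of $\tan\{\pi(1/2-\mathsf p)\}$ over the normal $p$-value of $T_{RS}$ and the Gumbel $p$-value of $T_{RM1}$ exceeds the upper $\alpha$-quantile of the Cauchy law.
The test RC2 uses $T_{RM2}$ instead.

We work under the following conditions.
\begin{itemize}
\item[(A1)] The entries of $\X$ are independent $N(0,1)$ variables.
\item[(A2)] $n,p\to\infty$ and $\log s/\log p\to\gamma\in[0,1/2)$.
\item[(A3)] Under $H_1$ the errors have a fixed density $f$ of bounded variation.
\end{itemize}

Condition (A1) is a special case of the design conditions of \citet{ZY}, so our lower bounds also bound the worst-case power over their class of designs.
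Condition (A2) is the sparse regime. It allows bounded $s$ and places no upper bound on $p$.
Condition (A3) requires no moments. It follows from finite Fisher information, since $(\int|f'|)^2\le\int f'^2/f$.

Fix $\alpha\in(0,1)$.
A test is \emph{valid} if its level under $H_0$ is at most $\alpha$ for every error density of bounded variation.
The level of a rank test does not depend on this density.
A sequence of tests is \emph{consistent} if its minimum power over $\mathcal V_s$ tends to one.
It is \emph{powerless} if the upper limit of this minimum power is at most $\alpha$.

Our test combines three families of statistics.
For integers $1\le k\le p$ and $m\ge3$, fix a $1/m$-net $\mathcal N_{k,m}\subset\mathcal V_k$ of $\mathcal V_k$ with
\begin{equation}\label{eq:net}
|\mathcal N_{k,m}|\le\binom pk(3m)^k\le(3emp/k)^k .
\end{equation}

The first family compares observations with adjacent ranks, in the spirit of \citet{Chatterjee}.
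Let $\bm X_{[i]}$ be the covariate vector of the observation with rank $i$, and put $h_m=(\log m)/m$.
Define
\[
N(\bm v,m)=\#\{i<n:|(\bm X_{[i+1]}-\bm X_{[i]})^\top\bm v|\le h_m\},\qquad
T^{(1)}_{k,m}=\frac{2^{-n}}{|\mathcal N_{k,m}|}\sum_{\bm v\in\mathcal N_{k,m}}h_m^{-N(\bm v,m)} .
\]

The second family looks for any dependence between the ranks and a sparse projection.
Let $G\sim N(0,1)$, and let $\mathsf P_1,\mathsf P_2,\ldots$ list the bivariate polynomials with rational coefficients.
Put $H_l(u,t)=\mathsf P_l(\Phi(u),t)-\log\E e^{\mathsf P_l(\Phi(G),t)}$ and
\[
T^{(2)}_{k,m,l}=\frac1{|\mathcal N_{k,m}|}\sum_{\bm v\in\mathcal N_{k,m}}\exp\Big\{\sum_{i=1}^nH_l\Big(\bm X_i^\top\bm v,\frac{R_i}{n+1}\Big)\Big\}.
\]

The third family is a rank version of higher criticism \citep{DJ}.
Let $(b_l,x_l)$, $l\ge1$, list the pairs of a nonzero rational polynomial and a positive rational number.
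Let $\bm a_l$ be the vector with entries $b_l(R_i/(n+1))$, scaled to unit length; if it vanishes, use any fixed unit vector.
With $\pi_l=2\{1-\Phi(x_l\sqrt{2\log p})\}$, put
\[
N_l=\#\{j:|(\X^\top\bm a_l)_j|\ge x_l\sqrt{2\log p}\},\qquad T^{(3)}_l=\frac{(N_l-p\pi_l)^2}{p\pi_l}.
\]

Under $H_0$ and (A1), each statistic has mean at most one given $\bm R$.
For $T^{(1)}$, the variables $\bm X_{[i]}^\top\bm v$ are i.i.d.\ $N(0,1)$.
Each successive event in $N(\bm v,m)$ therefore has conditional probability at most $h_m$, and $\E h_m^{-N(\bm v,m)}\le2^{n-1}$.
For $T^{(2)}$ we have $\E e^{H_l(G,t)}=1$, and for $T^{(3)}$ the count $N_l$ is binomial.
With $w_l=1/\{l(l+1)\}$, define
\[
T_{RA}=\frac13\Big\{\sum_{k,m}w_kw_mT^{(1)}_{k,m}+\sum_{k,m,l}w_kw_mw_lT^{(2)}_{k,m,l}+\sum_lw_lT_l^{(3)}\Big\}.
\]
The test RA rejects when $T_{RA}\ge1/\alpha$.
By Markov's inequality it is a valid rank test for every $n$ and $p$.
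It does not depend on $s$, $\theta$ or $f$.

\begin{theorem}\label{th1}
Assume (A1)--(A3) and $\theta=\theta_n\to\infty$. Put
\[
n_R=s+\frac{s\log(p/s)}{\log\min(\theta,n)},\qquad n_A=s+\frac{s\log(p/s)}{\log\theta}.
\]
\begin{itemize}
\item[(i)] If $\limsup n/n_R<1$, every valid rank test is powerless. If $\liminf n/n_R>1$, RA is consistent. Here $\theta=\infty$ is allowed.
\item[(ii)] Let $\theta_n$ be finite. If $\limsup n/n_A<1$, every valid test is powerless. If $\liminf n/n_A>1$, some valid test, depending on $s$ and $\theta$, is consistent.
\end{itemize}
\end{theorem}

For fixed $\theta$ the limit depends on $f$.
Let $Y_\circ=\theta G+\varepsilon$, where $\varepsilon\sim f$ is independent of $G$, and let $U$ be the probability integral transform of $Y_\circ$.
Let $I$ be the mutual information between $G$ and $Y_\circ$, and put
\[
J=\E\big[\{\E(G\mid Y_\circ)\}^2\big],\qquad J_W=12\,\Cov^2(G,U),\qquad
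r_*(\gamma)=\begin{cases}(1-\sqrt\gamma)^2,&0\le\gamma\le1/4,\\ 1/2-\gamma,&1/4<\gamma<1/2.\end{cases}
\]
Since $U$ is strictly increasing in $G$ for given $\varepsilon$, we have $\Cov(G,U)>0$, and $0<J_W\le J$.
The normal law maximizes entropy for a given variance, so
\begin{equation}\label{eq:IJ}
I\ge-\tfrac12\log(1-J)>J/2 .
\end{equation}
Lemma~\ref{lem:info} below shows that $I<\infty$.

\begin{theorem}\label{th2}
Assume (A1)--(A3), and fix $\theta\in(0,\infty)$. Put
\[
c_*=\min\Big\{\frac{2r_*(\gamma)}J,\ \frac{1-\gamma}I\Big\}.
\]
If $\limsup n/(s\log p)<c_*$, every valid test is powerless, whether or not it is a rank test.
If $\liminf n/(s\log p)>c_*$, RA is consistent.
\end{theorem}

\begin{theorem}\label{th3}
Assume (A1)--(A3) with $\gamma>0$, fix $\theta\in(0,\infty)$, and let $n/(s\log p)\to c\in(0,\infty)$.
Suppose that $\hat\tau$ and $\hat{\mathbf\Omega}$ are functions of $\X$ with $\hat\tau/p\to1$ in probability and $\|\hat{\mathbf\Omega}-\mathbf I_p\|_{L_1}=o_p(1/\log p)$. Put
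\[
c_{MS}=2(1-\sqrt\gamma)^2/J_W .
\]
If $c<c_{MS}$, RC1 and RC2 are powerless. If $c>c_{MS}$, they are consistent.
\end{theorem}

For $\theta\ge n$, the boundary in Theorem~\ref{th1}(i) is simply
\begin{equation}\label{eq:ceiling}
s\log p=n\log n .
\end{equation}
Indeed, $n_R\log n=s\log p+s\log(n/s)$, and the last term lies in $[0,n]$ when $s\le n$.
When $s>n$, both $n_R$ and $s\log p/\log n$ are eventually at least $2n$.
A smaller $\theta$ only increases $n_R$.

For example, let $p=\lfloor n^\kappa\rfloor$ with $\kappa>2$, let $s/n\to d\in(0,1)$, and suppose there is no noise.
Rank tests detect the signal if $d<1/\kappa$ and are powerless if $d>1/\kappa$.
In contrast, checking whether $\bm Y$ lies in the span of $s$ columns of $\X$ makes no error for any $s<n$.
This loss occurs only for very strong signals, since $n_R/n_A\to1$ whenever $\theta\le n^{1+o(1)}$.

\section{Comparison with the Maxsum Tests}\label{sec:comp}

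The ratio $c_{MS}/c_*$ is the largest factor by which a valid test can reduce the sample size of the maxsum tests.
The rearrangement inequality gives $J_W\le12\Cov^2(G,\Phi(G))=3/\pi$. Hence
\[
\frac{c_{MS}}{c_*}=\max\Big\{\frac{(1-\sqrt\gamma)^2}{r_*(\gamma)}\,\frac J{J_W},\ \frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,\frac{2I}{J_W}\Big\}
\ge\frac{2\pi}3\,\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,I .
\]
The first term of the maximum is the gain from choosing the best scores and counting moderate exceedances.
The second is the gain from using the covariates jointly.
As $\theta\to\infty$ we have $Y_\circ/\theta\to G$, so $J\to1$ and, by \eqref{eq:IJ}, $I\to\infty$.
The ratio is therefore unbounded for every error density in (A3).

For $N(0,1)$ errors, put $R^2=\theta^2/(1+\theta^2)$.
Then $J=R^2$, $J_W=3R^2/\pi$ and $I=-\frac12\log(1-R^2)$.
Table~\ref{tab} evaluates the ratio from these formulas.
For $\gamma\le1/4$ and weak signals it equals the classical value $\pi/3$, so the maxsum tests are nearly optimal there.
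In this example the null law used in our lower bound has normal errors.
Theorem~\ref{th2} thus also gives the exact constant for Gaussian regression with unknown variance.

\begin{table}[!htbp]
\centering
\caption{The ratio $c_{MS}/c_*$ for normal errors. A dagger marks the cases with $c_*=(1-\gamma)/I$.}\label{tab}
\begin{tabular}{clll}
\toprule
$\gamma$&$R^2=0.5$&$R^2=0.9$&$R^2=0.99$\\
\midrule
0.04&1.05&1.79$^\dagger$&3.25$^\dagger$\\
0.25&1.05&1.05&1.62$^\dagger$\\
0.45&2.27&2.27&2.27\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), ranking costs nothing to first order for fixed signals, or for diverging signals with $\theta\le n^{1+o(1)}$.
Stronger signals give rank tests no further help, and \eqref{eq:ceiling} is their final limit.
The Wilcoxon maxsum tests stop improving much earlier, since $c_{MS}$ stays bounded away from zero as $\theta$ grows.
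Our results do not cover the boundaries themselves, the range $\gamma\ge1/2$, or the constants for correlated designs.
The test RA searches over all supports, and we make no claim that its performance can be reached in polynomial time.

\section{Appendix}

Throughout, $D=s\log(p/s)$, so that $D=\{1-\gamma+o(1)\}s\log p$ and $s=o(D)$.
We write $\varphi$ for the standard normal density and $C$ for absolute constants.
Consistency is proved along an arbitrary sequence $\bm v\in\mathcal V_s$, which gives uniformity.

\subsection{Preliminaries}

For finite $\theta$, let $g$ be the density of $Y_\circ$, and put $\ell(u,y)=f(y-\theta u)/g(y)$.
The density $g$ is positive and has bounded variation.

\begin{lemma}\label{lem:info}
Under (A3) there is an integrable function $\xi(\varepsilon)\ge0$ of the error, not depending on $\theta$, such that
\[
\log\ell(G,Y_\circ)\le\log\theta+\tfrac12(|G|+1/\theta)^2+\xi(\varepsilon).
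\]
In particular, $\log\ell(G,Y_\circ)$ is integrable, with mean $I<\infty$.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$, let $m_k=P(k\le\varepsilon<k+1)$, and let $d_k$ be the variation of $f$ on $[k,k+1]$.
On this interval $f\le m_k+d_k$.
Hence $\E\{f(\varepsilon)/m_{\lfloor\varepsilon\rfloor}\}\le\sum_k(m_k+d_k)<\infty$.
Restricting the convolution integral for $g$ to the interval containing $\varepsilon$ gives
$g(Y_\circ)\ge m_{\lfloor\varepsilon\rfloor}\theta^{-1}\varphi(|G|+1/\theta)$.
Take $\xi=1+\log^+\{f(\varepsilon)/m_{\lfloor\varepsilon\rfloor}\}$.
The negative part of $\log\ell(G,Y_\circ)$ is integrable because $x\log x\ge-1/e$.
\end{proof}

Let $\bm O$ denote either $\bm Y$ or $\bm R$, and let $P_{\bm v}$ be the law of $(\X,\bm O)$ when $\bm\beta=\theta\bm v$.
Its two marginals do not depend on $\bm v$. Let $Q$ be their product.
Then $Q$ is a null law: either the responses are i.i.d.\ with density $g$, or the ranks are uniform.
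The likelihood ratio is $L_{\bm v}=\Lambda(\X\bm v,\bm O)$, where
\[
\Lambda(\bm u,\bm y)=\prod_i\ell(u_i,y_i)\qquad\text{or}\qquad\Lambda(\bm u,\bm r)=n!\,P(\bm R=\bm r\mid\X\bm v=\bm u).
\]
In both cases $\Lambda(\cdot,\bm o)$ has mean one under $N(\bm0,\mathbf I_n)$ for every $\bm o$.

\begin{lemma}\label{lem:second}
Let $\bm v,\bm v'$ be independent draws from a prior on $\mathcal V_s$.
Let $\mathcal E_{\bm v}$ be events with $P_{\bm v}(\mathcal E_{\bm v})\to1$ uniformly on its support, and put
$\Gamma(\bm v,\bm v')=\E_Q(L_{\bm v}L_{\bm v'}\one_{\mathcal E_{\bm v}}\one_{\mathcal E_{\bm v'}})$.
If $\limsup\E\Gamma\le1$, every valid test based on $(\X,\bm O)$ is powerless.
\end{lemma}

\begin{proof}
Let $L$ and $\tilde L$ be the prior averages of $L_{\bm v}$ and $L_{\bm v}\one_{\mathcal E_{\bm v}}$.
Then $\E_Q|L-\tilde L|\to0$ and $\E_Q(\tilde L-1)^2=\E\Gamma-1+o(1)$.
So $\E_Q|L-1|\to0$, and a valid test $\phi$ has average power $\E_Q(L\phi)\le\alpha+o(1)$.
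\end{proof}

In both lower bounds the supports $S,S'$ are independent uniform subsets of size $s$.
By a union bound, their overlap $K=|S\cap S'|$ satisfies
\begin{equation}\label{eq:overlap}
P(K\ge k)\le\binom sk(s/p)^k\le(s^2/p)^k .
\end{equation}
We also use the density of a standard normal pair with correlation $\rho\in[0,1)$ relative to an independent pair,
\begin{equation}\label{eq:mehler}
M_\rho(u,u')=\frac1{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho uu'-\rho^2(u^2+u'^2)}{2(1-\rho^2)}\Big\}
\le\frac{e^{\rho(u^2+u'^2)/2}}{\sqrt{1-\rho^2}} .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

\paragraph{Lower bounds.}
For part (i) with $\theta\ge n$, take $\bm O=\bm R$ and $B=\log n$. Then $L_{\bm v}\le n!\le e^{nB}$.
In all other cases take $\bm O=\bm Y$ and $B=\log\theta+C_f$.
By Lemma~\ref{lem:info} and the law of large numbers, a constant $C_f$ can be chosen so that $P_{\bm v}(L_{\bm v}\le e^{nB})\to1$.
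In either case the events
\[
\mathcal E_{\bm v}=\{\|\X\bm v\|^2\le2n,\ L_{\bm v}\le e^{nB}\}
\]
have $P_{\bm v}$-probability tending to one, and this probability does not depend on $\bm v$.
The hypothesis gives an $\eta\in(0,1/2)$ with $n+2\le(1-2\eta)(s+D/B)$ for large $n$.
Since $B\to\infty$,
\begin{equation}\label{eq:budget}
(n-s+2)_+B\le(1-2\eta)D,\qquad n=o(D).
\end{equation}

Draw $S$ uniformly.
Let $z_j$, $j\in S$, be i.i.d.\ uniform on $[1,2]$, let $z_j=0$ otherwise, and put $\bm v=\bm z/\|\bm z\|$.
The nonzero entries of $\bm v$ lie in $[1/(2\sqrt s),2/\sqrt s]$.
Thus $\rho=\bm v^\top\bm v'$ satisfies
\begin{equation}\label{eq:rho}
0\le\rho\le4K/s,\qquad1-\rho^2\ge\sum_{j\in S\setminus S'}v_j^2\ge\frac{s-K}{4s}.
\end{equation}
We claim that
\begin{equation}\label{eq:gamma}
\Gamma\le\min\{e^{nB},\ (1-\rho^2)^{-n/2}e^{2n\rho}\}.
\end{equation}
The first bound holds because $L_{\bm v}\le e^{nB}$ on $\mathcal E_{\bm v}$ and $\E_QL_{\bm v'}=1$.
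For the second, condition on $\bm O$ and change the law of $(\X\bm v,\X\bm v')$ to that of two independent standard normal vectors.
On the two events, \eqref{eq:mehler} bounds the density by $(1-\rho^2)^{-n/2}e^{2n\rho}$.
The two factors $\Lambda$ then integrate to one.

If $K=0$, then $\Gamma\le1$.
If $1\le K\le(1-\eta)s$, then \eqref{eq:rho} gives $-\frac12\log(1-\rho^2)\le\rho^2/\{2(1-\rho^2)\}\le2\rho/\eta$.
Hence $\Gamma\le\exp\{16nK/(\eta s)\}$.
As $n/s=o(\log p)$ by \eqref{eq:budget}, these overlaps contribute to $\E\Gamma$ at most
\[
\sum_{k\ge1}\Big(\frac{s^2}p\,e^{16n/(\eta s)}\Big)^k=\sum_{k\ge1}p^{k\{2\gamma-1+o(1)\}}\to0 .
\]

Now condition on $S$ and $\bm v'$ with $K>(1-\eta)s$, and put $\Delta=\sqrt{1-\rho^2}$.
If $\Delta\le x$, then $\bm z\in\R^S$ is within $2\sqrt s\,x$ of the line spanned by the restriction of $\bm v'$ to $S$.
Since $\|\bm z\|\le2\sqrt s$, it lies in a cylinder of length $4\sqrt s$ and radius $2\sqrt s\,x$.
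This cylinder has volume at most $C^sx^{s-1}$, and the density of $\bm z$ is at most one.
So the conditional probability of $\Delta\le x$ is at most $C^sx^{s-1}$.
Moreover, with $l$ running over integers,
\[
\min(e^{nB},\Delta^{-n})\le\sum_{0\le l\le B}e^{n(l+1)}\one\{\Delta\le e^{-l}\}.
\]
By \eqref{eq:gamma} and \eqref{eq:budget}, the conditional mean of $\Gamma$ is at most
\[
C^se^{3n}\sum_{0\le l\le B}e^{(n-s+2)l}e^{-l}\le2C^se^{3n}e^{(n-s+2)_+B}\le e^{(1-2\eta)D+o(D)}.
\]
By \eqref{eq:overlap}, $P\{K>(1-\eta)s\}\le2^se^{-(1-\eta)D}$.
These overlaps therefore contribute at most $e^{-\eta D+o(D)}\to0$.
Lemma~\ref{lem:second} gives both lower bounds.

\paragraph{Upper bounds.}
For (i), let $m=\lfloor\min(\theta,n)\rfloor$, and choose $\tilde{\bm v}\in\mathcal N_{s,m}$ within $1/m$ of $\bm v$.
Write $Y_i'=Y_i/\theta$, or $Y_i'=Y_i$ in the noiseless case, and put $\delta_i=Y_i'-\bm X_i^\top\tilde{\bm v}$.
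Since $m\le\theta$,
\[
P(|\delta_i|>h_m/3)\le P\{|G|+|\varepsilon|>(\log m)/3\}\to0 .
\]
Hence only $o_p(n)$ observations have $|\delta_i|>h_m/3$ or $|Y_i'|>\sqrt{\log m}$.
Among the spacings of the ordered $Y_i'$ inside $[-\sqrt{\log m},\sqrt{\log m}]$, at most $6\sqrt{\log m}/h_m\le6n/\sqrt{\log m}$ exceed $h_m/3$.
Every adjacent pair that avoids these exceptions is counted in $N(\tilde{\bm v},m)$.
So $N(\tilde{\bm v},m)=n-o_p(n)$.
Keeping only the corresponding term of $T_{RA}$ and using \eqref{eq:net}, we get
\[
\log T_{RA}\ge\{1-o_p(1)\}n\log m-\{1+o(1)\}(D+s\log m).
\]
Since $D+s\log m\sim n_R\log m$, the right side tends to infinity in probability.

For (ii), let $m=\lfloor\theta\rfloor$.
In $T^{(1)}_{s,m}$, replace $N(\bm v,m)$ by $\#\{i:|Y_i/\theta-\bm X_i^\top\bm v|\le h_m\}$, and reject when the result is at least $1/\alpha$.
Under $H_0$ and given $\bm Y$, the $n$ events are independent and each has probability at most $h_m$.
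The statistic thus has mean at most one, and the test is valid.
Under $H_1$ the count at the nearest net point is $n-o_p(n)$, by the bound on $\delta_i$.
The last display then holds for this statistic, with $D+s\log m\sim n_A\log m$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

For $0<q\le1$, put $\ell_q(u,y)=\E\,\ell(\sqrt q\,u+\sqrt{1-q}\,G,y)$, and let $\psi(y)=\E(G\mid Y_\circ=y)$.
In the next lemma, $V\sim N(0,1)$ is independent of $(G,Y_\circ)$, and we write $\ell_q=\ell_q(V,Y_\circ)$ and $W=V\psi(Y_\circ)$.

\begin{lemma}\label{lem:partial}
(a) For $d\in\{1,2\}$ and fixed $\lambda\in\R$, as $q\to0$,
\[
\E\big(\ell_q^{\,d}e^{\lambda\sqrt qW}\big)=1+\tfrac12qJ\{(d+\lambda)^2-d\}+O(q^{3/2}).
\]
(b) There is an absolute constant $C_0\ge1$ such that, for rational $q\in(0,1)$ and $0\le\lambda\le1/2$,
\[
\E\ell_q^{1+\lambda}\le1+\lambda qI+C_0\lambda^2q/(1-q).
\]
\end{lemma}

\begin{proof}
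The conditional density of $G$ given $Y_\circ=y$ is $\ell(\cdot,y)\varphi$.
Hence $\ell_q=\E\{M_{\sqrt q}(V,G)\mid V,Y_\circ\}$.
Mehler's formula states that $M_\rho(u,u')=\sum_{j\ge0}\rho^j\mathsf H_j(u)\mathsf H_j(u')$, where $\mathsf H_j$ are the orthonormal Hermite polynomials.
Gaussian hypercontractivity gives $\|\mathsf H_j\|_4\le3^{j/2}$.
Conditional expectation contracts $L^2$ and $L^4$, so
\[
\E(\ell_q-1)^2\le\frac q{1-q},\qquad\ell_q=1+\sqrt qW+\omega_q,\qquad\E\omega_q=0,\qquad\|\omega_q\|_4=O(q)\ \text{ as }q\to0 .
\]
Also $\E W=0$, $\E W^2=J$ and $\E e^{|W|/2}\le\E e^{|VG|/2}<\infty$.
Thus $e^{\lambda\sqrt qW}=1+\lambda\sqrt qW+\lambda^2qW^2/2$ up to an error of order $q^{3/2}$ in $L^4$.
Multiplying the expansions and using H\"older's inequality proves (a).

For (b), write $q=k/t$ with integers $k<t$, and $G=t^{-1/2}(G_1+\cdots+G_t)$ with i.i.d.\ standard normal $G_j$.
Then $\E\ell_q\log\ell_q$ is the mutual information $I_k$ between $(G_1,\ldots,G_k)$ and $Y_\circ$.
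By the chain rule and independence, $I_k-I_{k-1}$ is the mutual information between $G_k$ and $(Y_\circ,G_1,\ldots,G_{k-1})$.
By exchangeability it is nondecreasing in $k$.
As $I_0=0$ and $I_t=I$, we obtain $I_k\le qI$.
Finally, Taylor's theorem gives, for $x\ge0$,
\[
x^{1+\lambda}-x-\lambda x\log x\le\tfrac12\lambda^2x\max(1,\sqrt x)\log^2x\le C_0\lambda^2(x-1)^2 .
\]
Put $x=\ell_q$ and take expectations.
\end{proof}

\paragraph{Lower bound.}
A test may ignore observations, so it suffices to treat $n=\lfloor cs\log p\rfloor$ with $0<c<c_*$.
Put $r=cJ/2$. Then
\[
0<r<r_*(\gamma)\le(1-\sqrt\gamma)^2,\qquad nJ/(2s)=\{r+o(1)\}\log p .
\]
Choose $\delta\in(0,1/2)$ with $c(I+\delta)<(1-\delta)(1-\gamma)$.
Put $\lambda_0=\delta^2/(2C_0)$, and fix $0<\eta<\min\{c\lambda_0\delta/2,\ \delta(1-\gamma)\}$.
Call an integer $k\ge1$ \emph{small} if $k\le sp^{-\eta}$, \emph{large} if $k>(1-\delta)s$, and \emph{medium} otherwise.
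If $\gamma=0$, there are eventually no small $k$.

Take $\bm O=\bm Y$ and $\bm v=s^{-1/2}\one_S$ with $S$ uniform, and index $P$, $L$ and $\mathcal E$ by $S$.
For $A\subset S$ with $|A|=k\ge1$, put $q=k/s$ and
\[
V_{iA}=k^{-1/2}\sum_{j\in A}X_{ij},\qquad L_A=\prod_i\ell_q(V_{iA},Y_i)=\E_Q(L_S\mid\X_A,\bm Y),
\]
where $\X_A$ consists of the columns in $A$.
Thus $L_A$ is the likelihood ratio of $(\X_A,\bm Y)$ under $P_S$.
Let $\zeta_j=s^{-1/2}\sum_i\psi(Y_i)X_{ij}$, so that $\sum_{j\in A}\zeta_j=\sqrt q\sum_iV_{iA}\psi(Y_i)$.
By Lemma~\ref{lem:partial}(a), for fixed $\lambda$ and uniformly over any range of $q$ tending to zero,
\begin{equation}\label{eq:tilt}
\E_Q\Big\{L_A^{d}\exp\Big(\lambda\sum_{j\in A}\zeta_j\Big)\Big\}=p^{k[r\{(d+\lambda)^2-d\}+o(1)]},\qquad d=1,2 .
\end{equation}

Let $\mathcal E_S$ be the intersection of the following events, with (E3) omitted when $\gamma=0$:
\begin{itemize}
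\item[(E1)] $L_S\le e^{n(I+\delta)}$;
\item[(E2)] $L_A\le e^{nq(I+\delta)}$ for every $A\subset S$ of medium size;
\item[(E3)] $\zeta_j\le2\sqrt r\log p$ for every $j\in S$.
\end{itemize}
Under $P_S$, (E1) has probability tending to one by Lemma~\ref{lem:info} and the law of large numbers.
For a set $A$ of medium size $k$, Markov's inequality and Lemma~\ref{lem:partial}(b) give
\[
P_S\{L_A>e^{nq(I+\delta)}\}\le e^{-\lambda_0nq(I+\delta)}(\E\ell_q^{1+\lambda_0})^n\le e^{-nq\lambda_0\delta/2}=p^{-k\{c\lambda_0\delta/2+o(1)\}} .
\]
There are $\binom sk\le(ep^\eta)^k$ such sets. Summing over $k$ shows that (E2) fails with probability $o(1)$.
If $\gamma>0$, apply \eqref{eq:tilt} with $k=d=1$ and $\lambda=r^{-1/2}-1>0$.
It gives $P_S(\zeta_j>2\sqrt r\log p)\le p^{-(1-\sqrt r)^2+o(1)}$ for $j\in S$.
Since $\gamma<(1-\sqrt r)^2$, (E3) also fails with probability $o(1)$.

Now let $A=S\cap S'$.
Under $Q$ and given $(\X_A,\bm Y)$, the variables $L_S$ and $L_{S'}$ are independent, each with mean $L_A$, where $L_\emptyset=1$.
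Therefore
\begin{equation}\label{eq:cond}
\Gamma\le\E_Q(L_A^2\one_{\mathcal F})\quad\text{for every event $\mathcal F\supset\mathcal E_S$ determined by $(\X_A,\bm Y)$.}
\end{equation}
In particular $\Gamma\le1$ when $K=0$. We show that the other overlaps contribute $o(1)$ to $\E\Gamma$.

For large overlaps, (E1) gives $\Gamma\le e^{n(I+\delta)}$.
By \eqref{eq:overlap} and the choice of $\delta$, their contribution is at most
\[
2^s(s/p)^{(1-\delta)s}p^{cs(I+\delta)}\to0 .
\]
For a medium overlap $k$, (E2) and \eqref{eq:cond} give $\Gamma\le p^{kc(I+\delta)}$.
These overlaps contribute at most
\[
\sum_{k\ge1}\{ep^\eta(s/p)p^{c(I+\delta)}\}^k\to0,
\]
because $\eta+\gamma-1+c(I+\delta)<\eta-\delta(1-\gamma)<0$.

For a small overlap $k$, take $\mathcal F=\{\sum_{j\in A}\zeta_j\le2k\sqrt r\log p\}$.
By \eqref{eq:overlap}, \eqref{eq:tilt} and \eqref{eq:cond}, for any fixed $\lambda\ge0$,
\[
P(K=k)\,\Gamma\le p^{k\{\chi(\lambda)+o(1)\}},\qquad\chi(\lambda)=2\gamma-1+2\lambda\sqrt r+r\{(2-\lambda)^2-2\},
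\]
uniformly in small $k$.
If $r\le1/4$, then $r<1/2-\gamma$, so $\chi(0)=2\gamma-1+2r<0$.
If $r>1/4$, then $\chi(2-r^{-1/2})=2\gamma-2(1-\sqrt r)^2<0$.
In both cases the sum over small $k$ tends to zero.
Lemma~\ref{lem:second} proves the lower bound.

\paragraph{Upper bound when $\liminf n/(s\log p)>(1-\gamma)/I$.}
There is an $\epsilon>0$ with $D\le n(I-3\epsilon)$ for large $n$.
The pair $(\Phi(G),U)$ has uniform marginals and mutual information $I$.
By the Donsker--Varadhan formula, $I$ is the supremum of
\[
\E\,\mathsf P(\Phi(G),U)-\log\int_{[0,1]^2}e^{\mathsf P}
\]
over continuous functions $\mathsf P$, and hence over rational polynomials.
By Jensen's inequality, $\E H_l(G,U)$ is at least the value of this expression at $\mathsf P_l$.
Fix $l$ with $\E H_l(G,U)>I-\epsilon$.

The function $H_l$ is bounded and Lipschitz, with constant $C_l$, say.
Fix $m\ge\max(3,C_l/\epsilon)$, and choose $\tilde{\bm v}\in\mathcal N_{s,m}$ within $1/m$ of $\bm v$.
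The Glivenko--Cantelli theorem and the law of large numbers give
\[
\frac1n\sum_iH_l\Big(\bm X_i^\top\tilde{\bm v},\frac{R_i}{n+1}\Big)\ge\E H_l(G,U)-C_l/m-o_p(1)\ge I-2\epsilon-o_p(1).
\]
By \eqref{eq:net}, $\log T_{RA}\ge n\{I-2\epsilon-o_p(1)\}-\{1+o(1)\}D$, which tends to infinity in probability.

\paragraph{Upper bound when $\liminf n/(s\log p)>2r_*(\gamma)/J$.}
By \eqref{eq:IJ}, the previous case covers $\gamma=0$, so let $\gamma>0$.
Take $\bm G^0\sim N(\bm0,\mathbf I_n)$ independent of the data, and put
\[
\X^0=\X+(\bm G^0-\X\bm v)\bm v^\top .
\]
This matrix has i.i.d.\ $N(0,1)$ entries and is independent of $(\X\bm v,\bm Y)$.
Let $b$ be a nonzero polynomial, and let $\bm a$ be the unit vector with $a_i\propto b(R_i/(n+1))$. Then
\begin{equation}\label{eq:couple}
\X^\top\bm a=\bm Z^0+\mu\bm v,\qquad\bm Z^0=(\X^0)^\top\bm a\sim N(\bm0,\mathbf I_p),\qquad\mu=\bm a^\top\X\bm v-\bm a^\top\bm G^0 .
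\end{equation}
By the Glivenko--Cantelli theorem and the law of large numbers, $\mu/\sqrt n$ converges in probability to $\kappa_b=\E\{Gb(U)\}/\{\E b^2(U)\}^{1/2}$.
Rational polynomials are dense in $L^2[0,1]$, and $U$ determines $Y_\circ$. So the supremum of $\kappa_b$ over them is $\sqrt J$.
We can therefore fix a rational polynomial $b$ and numbers $r_*(\gamma)<r<r'<1$, with $\sqrt r$ rational, such that $\mu\ge\sqrt{2r's\log p}$ with probability tending to one.

Let $S$ be the support of $\bm v$, and let $S_1=\{j:v_j^2\ge r/(r's)\}$.
Then $\sum_{j\in S_1}v_j^2\ge1-r/r'$. Consequently,
\begin{equation}\label{eq:dich}
\max_jv_j^2\ge9/(rs)\qquad\text{or}\qquad|S_1|\ge(1-r/r')rs/9 .
\end{equation}
Passing to subsequences, we may assume that the same case holds for all $n$.

In the first case, $\|\X^\top\bm a\|_\infty\ge3\sqrt{2\log p}-O_p(1)$.
For $(b_l,x_l)=(b,2)$ we have $P(N_l\ge1)\to1$ and $p\pi_l\to0$.
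Hence $T_l^{(3)}\to\infty$ in probability.

In the second case, take $(b_l,x_l)=(b,x)$ with $x=\min(2\sqrt r,1)$.
With probability tending to one, $N_l\ge N'+N''$, where
\begin{align*}
N'&=\#\{j\notin S:|Z_j^0|\ge x\sqrt{2\log p}\},\\
N''&=\#\{j\in S_1:\mathrm{sgn}(v_j)Z_j^0\ge(x-\sqrt r)\sqrt{2\log p}\}.
\end{align*}
Since $s\pi_l\le\sqrt{p\pi_l}$ for large $p$, we have $N'=p\pi_l+O_p(\sqrt{p\pi_l})$.
Also $\sqrt{p\pi_l}=p^{(1-x^2)/2+o(1)}$, while $N''$ is binomial with mean $p^{\gamma-(x-\sqrt r)^2+o(1)}$.
We claim that
\[
\gamma-(x-\sqrt r)^2>(1-x^2)/2\ge0 .
\]
For $r\le1/4$ the strict inequality reads $r>1/2-\gamma$, and for $r>1/4$ it reads $\gamma>(1-\sqrt r)^2$.
In its range, each follows from $r>r_*(\gamma)$.
Thus $N''/\sqrt{p\pi_l}\to\infty$ and $T^{(3)}_l\to\infty$ in probability.
As $l$ is fixed in both cases, RA is consistent. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

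Apply \eqref{eq:couple} with $b(t)=t-1/2$.
Then $\bm Z=\bm Z^0+\mu\bm v$, with $\mu/\sqrt n\to\sqrt{J_W}$ in probability, and $a_i^2\le3/n$.
Here $n=p^{\gamma+o(1)}$, so $n=o(\sqrt p)$ and $\log^3p=o(n)$.

We have $\|\bm Z\|^2=\|\bm Z^0\|^2+O_p(n)$.
Since $\|\bm X_i\|^2=\|\bm X_i^0\|^2+(\bm X_i^\top\bm v)^2-(G_i^0)^2$, we also have
$\sum_ia_i^2\|\bm X_i\|^2=p+O_p(\sqrt{p/n}+1)$.
The sum in $T_{RS}$ equals $\|\bm Z\|^2-\sum_ia_i^2\|\bm X_i\|^2$. Hence
\[
T_{RS}=(\|\bm Z^0\|^2-p)/\sqrt{2p}+o_p(1).
\]
Next, $\max_j|\hat\sigma_j^2-1|=O_p(\sqrt{\log p/n})=o_p(1/\log p)$, and
$\|\hat{\mathbf\Omega}^\top\bm Z-\bm Z\|_\infty\le\|\hat{\mathbf\Omega}-\mathbf I_p\|_{L_1}\|\bm Z\|_\infty$.
So both $T_{RM1}$ and $T_{RM2}$ equal $\|\bm Z\|_\infty^2\{1+o_p(1/\log p)\}$.

Suppose $c<c_{MS}$, and take $\bm v=s^{-1/2}\one_S$ with $|S|=s$. Then
\[
\max_{j\in S}\max(|Z_j|,|Z_j^0|)\le\{\sqrt\gamma+\sqrt{cJ_W/2}+o_p(1)\}\sqrt{2\log p},
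\]
and $\sqrt\gamma+\sqrt{cJ_W/2}<1$.
Outside $S$ the two vectors agree, and their largest absolute entry there is $\{1+o_p(1)\}\sqrt{2\log p}$.
Thus $\|\bm Z\|_\infty=\|\bm Z^0\|_\infty$ with probability tending to one.
For $\bm Z^0\sim N(\bm0,\mathbf I_p)$, the variables $(\|\bm Z^0\|^2-p)/\sqrt{2p}$ and $\|\bm Z^0\|_\infty^2-2\log p+\log\log p$ are asymptotically independent, with limiting distribution functions $\Phi(x)$ and $\exp(-\pi^{-1/2}e^{-y/2})$; see \citet[Theorem 3]{Feng2024}.
The two $p$-values therefore converge to independent uniform variables.
The combined statistic converges to the standard Cauchy law, and the power tends to $\alpha$.

Suppose $c>c_{MS}$, and choose $(1-\sqrt\gamma)^2<r<r'<cJ_W/2$.
Then $\mu\ge\sqrt{2r's\log p}$ with probability tending to one.
The two cases of \eqref{eq:dich} give
\[
\|\bm Z\|_\infty\ge\{\min(3,\sqrt r+\sqrt\gamma)-o_p(1)\}\sqrt{2\log p},
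\]
and $\sqrt r+\sqrt\gamma>1$.
The max-type $p$-values tend to zero while $T_{RS}=O_p(1)$.
Both Cauchy combinations therefore tend to infinity in probability. \hfill$\Box$

\end{document}
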